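# Mondrian Validity by Transpositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Vovk, Lindsay, Nouretdinov and Gammerman showed that a Mondrian Confidence Machine (MCM) errs with probability exactly $\delta_k$ on an example of type $k$, whatever the earlier types and errors. The standard proof conditions on the unordered data and uncovers the examples in reverse order. We give a direct proof consisting of one finite sum and one change of variables, which exchanges two examples. It needs no conditional distribution of the data. It covers tied strangeness values, arbitrary measurable spaces, and types that depend on both the example and its position.

## 1 Introduction

We consider on-line prediction in which the examples are divided into types and each type $k$ has its own tolerated error probability $\delta_k$. The main theorem of [11] says that an MCM attains these probabilities exactly, even conditionally on its record so far. The difficulty is that successive predictions are made from almost the same data.

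The proof is only sketched in [11], which refers to [9] for the technique. A complete treatment, through on-line compression models, is in [10] (see Proposition 4.6 there). The method is to introduce a summary of the first $n$ examples that forgets their order, find the conditional distribution of the data given the summary, and chain the resulting conditional expectations backwards in time.

In this paper we remove the summary, and with it everything that has to be proved about it. Two facts suffice.

- **Counting.** Let each of the $m$ examples of the current type $k$ play the role of the new example. Their $m$ error probabilities add up to $m\delta_k$.
- **Swapping.** Exchanging the new example with an earlier one of its type changes neither the distribution of the data, nor any type, nor any later p-value.

Both facts have precedents. Adding up a randomized test over rearrangements of the data is Hoeffding's [4] way of showing that permutation tests are exact. Exchanging the new example with a single earlier one is used by Barber et al. [2]. That later p-values ignore the order of earlier examples is the idea behind the proof in [9]. It is explicit in [1, Theorem 8.2], [3, Appendix A.2] and [6], and the independence of sequential ranks goes back at least to Rényi [7]. Our contribution is to carry the types and the later p-values through Hoeffding's sum as a weight, so that the calculation for one trial proves the whole on-line theorem.

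The definitions and the theorem are in §§2–3. Special cases are discussed in §4 and other proofs in §5. The proof is in the Appendix and can be read straight after §3. It uses no result from the papers cited.

## 2 Examples and types

The *examples* $z_n=(x_n,y_n)$, $n=1,2,\dots$, belong to a product $\mathbf Z=\mathbf X\times\mathbf Y$ of measurable spaces; $x_n$ is the *object* and $y_n$ the *label*. They are drawn independently from a distribution $P$. The predictor also receives random numbers $\tau_1,\tau_2,\dots$, uniform on $[0,1]$ and independent of each other and of the examples. We write $\mathbb P$ for the joint distribution of all $z_n$ and $\tau_n$, $\mathbb E$ for expectation, and $\mathbf 1\{\cdot\}$ for an indicator.

A *taxonomy* is a measurable map $\kappa:\mathbb N\times\mathbf Z\to K$, with $K$ finite, such that every $\kappa^{-1}(k)$ is a product of a subset of $\mathbb N$ and a subset of $\mathbf Z$. Consequently,

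$$\kappa(i,z)=\kappa(n,z')=k\quad\Longrightarrow\quad\kappa(i,z')=\kappa(n,z)=k.\tag{1}$$

The *type* of the $n$th example is $k_n:=\kappa(n,z_n)$.

## 3 Mondrian Confidence Machine

A *Mondrian strangeness measure* is a sequence of measurable maps

$$A_n:(z_1,\dots,z_n)\mapsto(\alpha_{n,1},\dots,\alpha_{n,n})\in\mathbb R^n$$

such that

$$A_n(z_{\pi(1)},\dots,z_{\pi(n)})=(\alpha_{n,\pi(1)},\dots,\alpha_{n,\pi(n)})\tag{2}$$

whenever the permutation $\pi$ satisfies $\kappa(i,z_{\pi(i)})=\kappa(i,z_i)$ for all $i\le n$. (In [11] this condition is written without the first argument of $\kappa$. We use (2) only for transpositions of two examples of the same type. By (1), these qualify however that argument is restored.)

At trial $n$ we give every example $j\le n$ a *p-value* within its own type:

$$p_{n,j}:=\frac{\#\{r: k_r=k_j,\ \alpha_{n,r}>\alpha_{n,j}\}+\tau_n\,\#\{r: k_r=k_j,\ \alpha_{n,r}=\alpha_{n,j}\}}{\#\{r: k_r=k_j\}},\tag{3}$$

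where $r$ ranges over $1,\dots,n$. Put $p_n:=p_{n,n}$.

Let significance levels $\delta_k\in(0,1)$, $k\in K$, be given. At trial $n$ the *MCM* outputs the set of labels $y$ for which $p_n>\delta_{k_n}$, both sides being computed with $(x_n,y)$ in place of $z_n$. It errs if this set misses $y_n$, so its error indicator is

$$e_n=\mathbf 1\{p_n\le\delta_{k_n}\}.\tag{4}$$

**Theorem 1** *The following hold for every taxonomy, Mondrian strangeness measure, choice of significance levels, and distribution $P$.*

*(a) The p-values $p_1,p_2,\dots$ are independent and uniform on $[0,1]$, and their sequence is independent of the sequence $k_1,k_2,\dots$.*

*(b) The types $k_1,k_2,\dots$ are independent and, for every $n$,*

$$\mathbb P(e_n=1\mid k_1,e_1,\dots,k_{n-1},e_{n-1},k_n)=\delta_{k_n}.$$

Part (b) is Theorem 1 of [11]. Part (a) is the form in which the proof delivers it, and we claim no novelty for that statement.

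**Corollary 1** *Almost surely, for each type $k$ that occurs infinitely often, the fraction of errors among the trials of type $k$ tends to $\delta_k$.*

Indeed, by (a) and Fubini's theorem we may fix the sequence of types. The strong law of large numbers then applies to the indicators $\mathbf 1\{p_n\le\delta_k\}$ with $k_n=k$.

## 4 Special cases

### 4.1 Types determined by position

When $\kappa(n,z)$ depends only on $n$, the new example is compared with the examples at a fixed set of positions. This covers Transductive Confidence Machine, which has one type, and the inductive and slow-teacher taxonomies of [11]. With several types, the pooled multiset of examples no longer determines which examples have which type. A complete proof by conditioning must therefore keep a separate multiset for each type. Our proof is the same for all taxonomies.

### 4.2 Types depending on the example

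In class-conditional and attribute-conditional inference the set of positions is random. Our proof handles this through (1), which ensures that the swap leaves the set unchanged.

Condition (1) cannot be dropped. Let $P$ be uniform on $\mathbf Z=\{0,1\}$, and take $\alpha_{n,j}=z_j$, $\kappa(1,z)=z$ and $\kappa(n,z)=1-z$ for $n\ge2$. If $k_1=k_2=0$, then $z_1=0$, $z_2=1$ and $p_2=\tau_2/2$. The conditional error probability at trial 2 is then $\min(2\delta_0,1)>\delta_0$.

## 5 Comparison with known proofs

The shortest earlier arguments that we know of prove less than Theorem 1.

- Shafer and Vovk [8, Appendix A.1] deduce independence in a few lines from the hypothesis that each error has the right probability given the multiset of examples. They note that they leave aside the existence of the conditional probabilities, and they refer to the first edition of [10] for a rigorous proof with randomization.
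- Angelopoulos, Barber and Bates [1, Theorem 8.2], whose argument is the closest to ours in spirit, treat a single type without ties.

Randomized p-values with ties are treated in [9], [10] and [6], and for compact group actions in [5], which conditions on a measurably chosen representative of the orbit. The table lists the steps that the conditioning method needs for Theorem 1 and what becomes of each.

| Proof by conditioning | This proof |
|---|---|
| Define the summaries (the types and one multiset per type) and their $\sigma$-algebras | Not needed |
| Show that, given the summary and the later data, the new example is a uniform draw from those of its type | One change of variables |
| Show that the later p-values are measurable functions of the summary and the later data | The same change of variables |
| Account for ties | Retained, as (5) |
| Chain the conditional expectations along nested $\sigma$-algebras | Multiply numbers, as in (8) |

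Any proof of Theorem 1 must at least show that the error probability at a single trial is exact. Setting $F=1$ in the Appendix gives Hoeffding's short calculation of this fact. Independence across trials costs only the further remark that $F$ is unaffected by the swap and by $\tau_n$.

## 6 Conclusion

The on-line validity of MCM follows from the same calculation as its validity at one trial. Except in showing that the types are independent, the proof uses only that the distribution of the examples is invariant under transpositions. The rest of Theorem 1 therefore holds for exchangeable examples, with the same proof.

## A Appendix: Proof of Theorem 1

Fix $n$ and $\epsilon\in[0,1]$. Let $F$ be the indicator of any event in $\sigma(k_1,k_2,\dots;\,p_{n+1},p_{n+2},\dots)$. Put

$$I:=\{i\le n:k_i=k_n\},\qquad m:=\#I,\qquad F_i:=\frac Fm\,\mathbf 1\{i\in I\},$$

so that $F=F_1+\dots+F_n$.

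**Counting.** For any fixed sequence of examples,

$$\sum_{i\in I}\int_0^1\mathbf 1\{p_{n,i}\le\epsilon\}\,d\tau_n=m\epsilon.\tag{5}$$

To see this, group the indices $i\in I$ by the value of $\alpha_{n,i}$. Suppose a group has $t$ members and $a$ indices in $I$ have a larger value. Each member then has $mp_{n,i}=a+t\tau_n$, so the group contributes the length of $[a,a+t]\cap[0,m\epsilon]$. The intervals $[a,a+t]$ tile $[0,m]$, so these lengths add up to $m\epsilon$.

**Swapping.** For each $i\le n$,

$$\mathbb E\bigl[F_i\,\mathbf 1\{p_n\le\epsilon\}\bigr]=\mathbb E\bigl[F_i\,\mathbf 1\{p_{n,i}\le\epsilon\}\bigr].\tag{6}$$

Both sides are integrals over the event $D:=\{k_i=k_n\}$. Exchange $z_i$ and $z_n$, leaving all the random numbers in place. This involution preserves $\mathbb P$. On $D$ it changes no type, by (1), so it maps $D$ onto itself. By (2) and (3), on $D$ and for every $l\ge n$, it exchanges $p_{l,i}$ with $p_{l,n}$ and fixes the other $p_{l,j}$. Thus it turns $p_n$ into $p_{n,i}$, while fixing $p_{n+1},p_{n+2},\dots$ and hence $F_i$. This proves (6).

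**Summing.** Add (6) over $i=1,\dots,n$. Since $F$ and $I$ do not depend on $\tau_n$, we may integrate over $\tau_n$ first and use (5):

$$\mathbb E\bigl[F\,\mathbf 1\{p_n\le\epsilon\}\bigr]=\mathbb E\Bigl[\frac Fm\sum_{i\in I}\mathbf 1\{p_{n,i}\le\epsilon\}\Bigr]=\epsilon\,\mathbb EF.\tag{7}$$

Now take any $C\in\sigma(k_1,k_2,\dots)$ and $\epsilon_1,\dots,\epsilon_N\in[0,1]$. Using (7) for $n=1,\dots,N$ in turn gives

$$\begin{aligned}\mathbb P(C,\ p_1\le\epsilon_1,\dots,p_N\le\epsilon_N)&=\epsilon_1\,\mathbb P(C,\ p_2\le\epsilon_2,\dots,p_N\le\epsilon_N)\\&=\dots=\epsilon_1\cdots\epsilon_N\,\mathbb P(C),\end{aligned}\tag{8}$$

which is (a).

For (b), the types are independent because each $k_n$ is a function of $z_n$ alone. By (4), the history $k_1,e_1,\dots,k_{n-1},e_{n-1},k_n$ is a function of the types and $p_1,\dots,p_{n-1}$, so by (a) it is independent of $p_n$. Given any history of positive probability with $k_n=k$, the probability that $e_n=1$ is therefore $\mathbb P(p_n\le\delta_k)=\delta_k$. ∎
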